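\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Learning Power of $K$-step Averaging Stochastic Gradient Descent:
An Exponential Separation from Synchronous SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In experiments, local SGD, also called $K$-step averaging (K-AVG), often reaches a lower test
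error than synchronous SGD. When all learners sample from one distribution, it has been open
whether K-AVG provably learns any problem that well-tuned synchronous SGD cannot. We show that it
does, and that the gap can be exponential. The problem is to learn one Gabor neuron on Gaussian
inputs in $\RR^d$, with the square loss, weight decay and fresh samples. Already with $K=2$, K-AVG
reaches test error $O(1/d)$ from polynomially many samples. With $K=1$, the test error stays above
$1/4$ for $e^{\Omega(d)}$ samples, under every adaptive schedule of stepsizes, batch sizes and
weight decay. The gain comes from the noise-induced drift of the local iterates, which convergence
analyses count as a cost.
\end{abstract}

\section{Introduction}
In synchronous stochastic gradient descent (SGD), $P$ learners average their gradients after every
step. In $K$-step averaging (K-AVG), each learner takes $K$ steps on its own before the parameters
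are averaged. The delay was introduced to save communication. This paper asks whether it also
changes what can be learned.

\citet{zhou2018} bounded the gradient norms of K-AVG on nonconvex objectives and observed that
their bound need not be smallest at $K=1$. Later analyses
\citep{stich2019,yu2019,woodworth2020,glasgow2022,patel2026} give the rate of synchronous SGD plus
a penalty for the delay, and \citet{woodworth2021} determined the minimax rate for convex problems
up to logarithms. The best outcome in this theory is a linear speedup, in which K-AVG needs as
many samples as a single learner.

Experiments suggest that more is true. \citet{lin2020} found that switching to K-AVG improves test
accuracy. \citet{gu2023} traced this to the drift that gradient noise induces along a manifold of
minimizers \citep{blanc2020,li2022}. They proved that local steps strengthen the drift without
strengthening the accompanying diffusion, and proposed as a hypothesis that this improves
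generalization. \citet{zhu2023} describe a related effect in decentralized SGD. Provable gains in
learning are known when the learners have different distributions \citep{collins2022,bao2024}. For
identical distributions, the following question has, to our knowledge, remained open.
\begin{quote}
Is there a problem that K-AVG learns from far fewer samples than synchronous SGD, however the
stepsizes and batch sizes of the latter are tuned?
\end{quote}

We answer it with an exponential separation between $K=1$ and $K=2$. The model is a single,
well-specified neuron. Each sample is used once, and the algorithm has no injected noise,
normalization or label preprocessing. The lower bound includes batch size one, so the speedup of
K-AVG over a single learner is exponential although the number of learners is polynomial.

The starting point is the argument of \citet{zhou2018}. Given the last average, the local
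trajectories are independent and identically distributed. A round is therefore a deterministic mean
plus a fluctuation of variance $O(1/P)$. Accordingly, their bound has one noise term that decays
with $P$, and another that does not decay with $P$ but vanishes at $K=1$. The effect behind the
second term was identified by \citet{glasgow2022}, who call it the iterate bias. We compute its
direction on a plateau where the gradient is exponentially small, and find that it points to the
solution. Delayed averaging keeps this drift and removes the fluctuation that would hide it.

Oscillatory targets are a standard source of hardness for gradient methods \citep{shamir2018}.
Lower bounds that use the actual sampling noise of SGD are due to \citet{benarous2021} and
\citet{barzilai2026}, and ours follows their principle that the noise overwhelms the signal. It is
also known that nonlinear functions of the label can expose a hidden direction \citep{damian2024},
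and that SGD can compute such functions by reusing samples \citep{dandi2024,lee2024} or through
large layerwise stepsizes \citep{tsiolis2025}. Here the squared label enters only through the
covariance of the gradient noise.

Section 2 describes the learning problem. Section 3 states the algorithm and the results, and
Section 4 discusses their scope. The proofs are in Section 5.

\section{Preliminaries and notations}
We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}=(\EE\|X\|^p)^{1/p}$. The letters $c,C$
denote positive constants that may change from line to line. We also use the following symbols:
\begin{itemize}
\item $P$ is the number of learners, $K$ the number of local steps, and $N$ the number of rounds;
\item $\gamma$ or $\gamma_n$ is a stepsize, $B_n$ is a batch size, and $M$ is a sample budget;
\item $w^*$ is an unknown unit vector in $\RR^d$;
\item $\rho=\|w\|$ is the radius of $w$, and $m=m(w)=\ip{w}{w^*}/\|w\|$ is its alignment, with
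$m(0)=0$.
\end{itemize}

\begin{assumption}
A sample is a pair $(x,y)$ with $y=\sigma(\ip{w^*}{x})+\varepsilon$, where $x\sim N(0,I_d)$ and
$\varepsilon\sim N(0,1)$ are independent, and
\[
\sigma(t)=e^{-t^2/2}\cos(\omega t),\qquad \log d\le\omega\le\sqrt d .
\]
\end{assumption}
The activation $\sigma$ is the Gabor function of frequency $\omega$. It is even, so $w^*$ is
identifiable only up to sign.

\begin{assumption}
The initial point is uniform on the unit sphere. Every stochastic gradient is computed on a new,
independent sample.
\end{assumption}
In particular, the learners share a distribution but no data. Both assumptions are in force
throughout.

The training loss is the square loss with weight decay,
\begin{equation}\label{loss}
f(w;x,y)=\tfrac12\big(\sigma(\ip{w}{x})-y\big)^2+\tfrac\lambda2\|w\|^2,\qquad
F(w)=\EE f(w;x,y),\qquad \lambda=\frac1{6\sqrt3}.
\end{equation}
This value of $\lambda$ places the plateau of $F$ on the unit sphere. The lower bound will allow
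every other value. We measure performance by the excess test error
\[
\cR(w)=\EE\big(\sigma(\ip{w}{x})-\sigma(\ip{w^*}{x})\big)^2 .
\]
The zero function has excess test error $1/(2\sqrt3)+o(1)\approx0.29$. Gradient norms say nothing
about this problem, since a typical initial point already has $\|\nabla F\|\le e^{-c\omega^2}$.

\section{Main results}
We run the K-AVG algorithm of \citet{zhou2018} with a constant stepsize and batch size one.

\begin{algorithm}[H]
draw $\tw_1$ uniformly from the unit sphere\;
\For{$n=1,\dots,N$}{
  each learner $j=1,\dots,P$ sets $w^j_0=\tw_n$ and computes, for $k=0,\dots,K-1$,
  \[
  w^j_{k+1}=w^j_k-\gamma\nabla f(w^j_k;x^j_{n,k},y^j_{n,k})
  \]
  average: $\tw_{n+1}=\frac1P\sum_{j=1}^Pw^j_K$\;
}
\caption{K-AVG}\label{alg}
\end{algorithm}

\subsection{K-AVG learns from polynomially many samples}
\begin{theorem}[Delayed averaging, fixed stepsize]\label{thm:upper}
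There are absolute constants $a_0$ and $C$ such that the following holds for every $a\ge a_0$ and
all $d\ge d_0(a)$. Run Algorithm \ref{alg} with
\[
2\le K\le d,\qquad \gamma=d^{-a},\qquad N=\lceil\gamma^{-5}\rceil,\qquad P\ge\gamma^{-12}.
\]
Then, with probability at least $1-Cd^{-1/2}$,
\[
\min_{\pm}\|\tw_{N+1}\pm w^*\|\le C\omega^{-2}\qquad\text{and}\qquad\cR(\tw_{N+1})\le C\omega^{-2}.
\]
\end{theorem}

The proof is in Section \ref{sec:upper}. To leading order, a round started at $w$ moves the
average by
\begin{equation}\label{drift}
-K\gamma\Big(\nabla F(w)+\frac{(K-1)\gamma^2}{4}\,\nabla^3F(w)[\Sigma(w)]\Big),
\end{equation}
where $\Sigma(w)$ is the covariance of one stochastic gradient. On the plateau, $F$ is almost a
function of $\|w\|$, and the tangential part of $\nabla^3F[\Sigma]$ is a positive multiple of that
of $\Sigma w$. The average thus turns toward the direction of least gradient noise. That direction
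is $w^*$, because the labels are largest when $\ip{w^*}{x}$ is small. The true gradient takes over
once the average reaches the narrow well of $F$ around $\pm w^*$.

\subsection{Synchronous SGD needs exponentially many samples}
By \emph{synchronous SGD} we mean any iteration
\begin{equation}\label{sync}
w_{n+1}=\alpha_nw_n-\frac{\gamma_n}{B_n}\sum_{i=1}^{B_n}
\big(\sigma(\ip{w_n}{x_{n,i}})-y_{n,i}\big)\,\sigma'(\ip{w_n}{x_{n,i}})\,x_{n,i}.
\end{equation}
The real numbers $\alpha_n,\gamma_n$ and the batch size $B_n\ge1$ may be arbitrary functions of
everything that happened before the $n$-th batch is drawn. They may even depend on $w^*$. Weight
decay $\lambda_n$ corresponds to $\alpha_n=1-\gamma_n\lambda_n$.

\begin{theorem}[No delay, arbitrary schedules]\label{thm:lower}
For every $\delta\in(0,1/2]$ there are constants $c,C,d_0$ such that the following holds for
$d\ge d_0$, every $M\ge1$ and every iteration \eqref{sync}. With probability at least
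$1-CMe^{-c\omega^2}$, all iterates computed from the first $M$ samples satisfy
\[
|m(w_n)|\le\delta\qquad\text{and}\qquad\cR(w_n)\ge1/4 .
\]
\end{theorem}

The proof is in Section \ref{sec:lower}. The theorem covers Algorithm \ref{alg} with $K=1$ and any
$P$, and also with $P=1$ and any $K$. Hence neither local steps nor parallelism is enough alone.
Informally, a single learner feels the drift in \eqref{drift}, but it diffuses in the other $d-1$
directions too fast to profit. A larger batch reduces the drift and the diffusion by the same
factor. Taking $\omega=\sqrt d$, $a=a_0$, $P=\lceil\gamma^{-12}\rceil$ and $\delta=1/2$ in the two
theorems gives the separation.

\begin{corollary}\label{cor:sep}
Let $\omega=\sqrt d$. With probability $1-o(1)$, K-AVG with $K=2$ reaches excess test error
$O(1/d)$ from $d^{O(1)}$ samples in total. With probability $1-e^{-\Omega(d)}$, synchronous SGD has
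excess test error at least $1/4$ throughout its first $e^{\Omega(d)}$ samples.
\end{corollary}

\subsection{Averaging at the end is not enough}
One can also average the iterates of one run, or the outputs of independent runs, after training.
This does not help when the iterates have bounded norm on average.

\begin{corollary}\label{cor:avg}
For every $b\ge1$ there are constants $c,C,d_0$ such that the following holds for $d\ge d_0$.
Consider at most $M$ runs of synchronous SGD, each using at most $M$ samples. With probability at
least $1-CM^2e^{-c\omega^2}$, every convex combination $\bar w=\sum_i\pi_iv_i$ of their iterates
with $\sum_i\pi_i\|v_i\|\le b$ has $\cR(\bar w)\ge1/4$.
\end{corollary}

The proof is in Section \ref{sec:cor}.

\section{Conclusion}
Delaying the average by one step can reduce the sample complexity of SGD from exponential to
polynomial. Lower bounds for synchronous SGD therefore do not transfer to K-AVG, and linear speedup
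is not a ceiling on nonconvex learning problems. The result also gives a model in which the
mechanism proposed by \citet{gu2023} provably lowers the test error.

The exponent of our polynomial is large, and we have not optimized it. Theorem \ref{thm:lower} does
not cover momentum, reuse of samples, or stepsizes that depend on the current batch. It is not a
hardness result for all algorithms, since $w^*$ is the bottom eigenvector of $\EE[y^2xx^\top]$.
Whether the same mechanism explains the gains seen in deep networks remains open.

\section{Proofs}
Throughout, $d$ is large. For a point $w\ne0$ and an input $x$ we write
\[
u=w/\rho,\qquad z=\ip ux,\qquad t=\ip wx=\rho z,\qquad\xi=\ip{w^*}x .
\]

\subsection{The population loss}
Let $p=\ip w{w^*}=\rho m$ and $q=\rho^2-p^2$, and define
\begin{equation}\label{defW}
\Delta=2+p^2+2q,\qquad
Q=\frac{(1-p)^2+3q}{\Delta}=2-\frac{3+\rho^2+2\rho m}{\Delta},\qquad
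W(w)=\frac{e^{-\omega^2Q/2}}{2\sqrt\Delta}.
\end{equation}
For $U\sim N(0,\Gamma)$, completing the square gives
\[
\EE e^{-\|U\|^2/2+i\ip bU}=\det(I+\Gamma)^{-1/2}
\exp\Big(-\tfrac12b^\top\big(I-(I+\Gamma)^{-1}\big)b\Big).
\]
We apply this to $U=(t,\xi)$ with $b=\omega(1,\mp1)$, and to $U=\sqrt2\,t$. The result is
\begin{equation}\label{gauss}
\EE\,\sigma(t)\sigma(\xi)=W(w)+W(-w),\qquad
\EE\,\sigma(t)^2=\frac{1+e^{-2\omega^2\rho^2/(1+2\rho^2)}}{2\sqrt{1+2\rho^2}} .
\end{equation}

\begin{lemma}\label{lem:risk}
For all $w$ we have $\cR(w)\le(1+\omega)^2\|w-w^*\|^2$. If $|p|\le1/2$ or $|m|\le1/2$, then
$\cR(w)\ge1/4$.
\end{lemma}
\begin{proof}
The first claim follows from $|\sigma'|\le1+\omega$. If $|p|\le1/2$, then
$Q(\pm w)\ge(\frac14+3q)/(\frac94+2q)\ge\frac19$. If $|p|>1/2$ and $|m|\le1/2$, then
$q\ge3p^2\ge3/4$, so $\Delta\le5q$ and $Q(\pm w)\ge3/5$. In both cases \eqref{gauss} gives
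$\cR(w)\ge1/(2\sqrt3)-2e^{-\omega^2/18}\ge1/4$.
\end{proof}

Since $F=\frac12+\frac12\cR+\frac\lambda2\rho^2$, formula \eqref{gauss} also gives
\begin{equation}\label{split}
F=F_0-W+H,\qquad F_0=c_\omega+\frac1{4\sqrt{1+2\rho^2}}+\frac\lambda2\rho^2,\qquad
H=\frac{e^{-2\omega^2\rho^2/(1+2\rho^2)}}{4\sqrt{1+2\rho^2}}-W(-w),
\end{equation}
where $c_\omega$ does not depend on $w$. We have
\[
\nabla F_0(w)=\mu(\rho^2)\,w,\qquad \mu(s)=\lambda-\tfrac12(1+2s)^{-3/2},\qquad
\mu(1)=0,\qquad\mu'>0 .
\]
Thus $F_0$ attains its minimum $F_0^*$ exactly on the unit sphere.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
In this subsection $\cO(s)$ denotes a quantity of norm at most $d^Cs$, where $C$ is absolute and in
particular independent of $a$. Finitely many such exponents occur, and $a_0$ is chosen large
compared with them. Define
\[
\Omega=\{\tfrac12\le\rho\le2,\ m\ge\tfrac1d\},\qquad
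\Omega^+=\{\tfrac14\le\rho\le3,\ m\ge0\}.
\]
For $\rho\le3$ we have $2\le\Delta\le20$, and hence
\begin{equation}\label{Qsize}
\tfrac1{20}\|w-w^*\|^2\le Q\le\tfrac32\|w-w^*\|^2 .
\end{equation}
On $\Omega^+$, the derivatives of $W$ up to order three are $\cO(W)$. The function $H$ and its
derivatives up to order three are $\cO(e^{-c\omega^2})$ there. They are therefore at most
$\gamma^{10}$ for $d\ge d_0(a)$, because $\omega\ge\log d$.

Put $\psi=(\sigma(t)-y)\sigma'(t)$, so that $\nabla f=\psi x+\lambda w$. Let
\[
\Sigma=\operatorname{Cov}(\psi x),\qquad
D=\nabla^3F[\Sigma]=\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_j\nabla F,\qquad
G=\|\nabla F\|,\qquad h=\frac{(K-1)\gamma^2}4 .
\]
The next lemma is a form of the iterate bias expansion of \citet{glasgow2022}.

\begin{lemma}\label{lem:mean}
Let $w_0=w,w_1,\dots,w_K$ be the local iterates of one learner, where $\|w\|\le2$. Then
$\EE\|w_K-w\|^2=\cO(\gamma^2)$ and
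\[
\EE w_K=w-K\gamma\big(\nabla F(w)+hD(w)+\cO(\gamma G(w)+\gamma^3)\big).
\]
\end{lemma}
\begin{proof}
The derivatives of $F$ of orders two to four are $\cO(1)$ on all of $\RR^d$, and so are $\Sigma$
and its derivative. Let $\delta_k=w_k-w$. Since $|\psi|\le(2+|\varepsilon|)(1+\omega)$,
$|1-\gamma\lambda|\le1$ and $K\le d$, we have $\|\delta_k\|_{L^3}=\cO(\gamma)$. Write
\[
\delta_k=-\gamma\sum_{i<k}\big(\nabla F(w_i)+\eta_i\big),
\]
where the $\eta_i$ are martingale differences with conditional covariances $\Sigma(w_i)$. Up to an
error of $\cO(\gamma^2)$ in $L^2$, this equals $-k\gamma\nabla F(w)-\gamma\sum_{i<k}\eta_i$. As
$G=\cO(1)$, it follows that
\[
\EE\delta_k\delta_k^\top=k\gamma^2\Sigma(w)+\cO(\gamma^2G+\gamma^3).
\]
Next, $\EE\nabla F(w_i)=\nabla F(w)+\nabla^2F(w)\EE\delta_i+\cO(\gamma^2)$. Therefore
$\max_k\|\EE\delta_k\|\le\cO(\gamma G+\gamma^3)+\cO(\gamma)\max_k\|\EE\delta_k\|$, which gives
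$\EE\delta_k=\cO(\gamma G+\gamma^3)$. Expanding $\nabla F$ one order further now yields
\[
\EE\nabla F(w_k)=\nabla F(w)+\tfrac12k\gamma^2D(w)+\cO(\gamma G+\gamma^3).
\]
Summing over $0\le k<K$ proves the lemma.
\end{proof}

The alignment grows along the mean displacement at the rate
\[
\Theta(w)=-\ip{\nabla m}{\nabla F+hD},\qquad\text{where}\quad\nabla m=(w^*-mu)/\rho .
\]

\begin{lemma}\label{lem:drift}
There are absolute constants $c>0$ and $C_1\ge1$ such that for $w\in\Omega$:
\begin{enumerate}
\item[(i)] if $1-m^2\ge d^{-2}$, then $\Theta\ge c\gamma^2d^{-3}$;
\item[(ii)] if $1-m^2\le d^{-2}$ and $|\rho-1|\ge C_1\omega^{-2}$, then $G\ge c/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We regard $W$ as a function of $(\rho,m)$.

(i) For $m\ge0$, the function $\Delta=2+2\rho^2-\rho^2m^2$ decreases in $m$. The second formula for
$Q$ in \eqref{defW} then shows $\partial_mQ\le-2\rho/\Delta$, so $\partial_mW\ge cW$. Since
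$\nabla m\perp w$ and $\|\nabla m\|^2=(1-m^2)/\rho^2$,
\begin{equation}\label{part1}
-\ip{\nabla m}{\nabla F}\ge c(1-m^2)W-\cO(\gamma^{10}).
\end{equation}
Differentiating $\nabla F_0=\mu(\rho^2)w$ twice shows that $\nabla^3F_0[\Sigma]$ equals
$4\mu'(\rho^2)\Sigma w$ plus a multiple of $w$. Moreover
$\ip{\nabla m}{\EE\psi x}=\ip{\nabla m}{\nabla F}=\cO(W+\gamma^{10})$. Hence
\begin{equation}\label{part2}
\ip{\nabla m}D=4\mu'(\rho^2)J+\cO(W+\gamma^{10}),\qquad J=\EE[\psi^2z(\xi-mz)].
\end{equation}
The variable $\xi-mz$ is centered and independent of $z$. Averaging over $\varepsilon$ gives
\[
J=\EE\Big[\big(\sigma(\xi)^2-2\sigma(t)\sigma(\xi)\big)\sigma'(t)^2\,z\,(\xi-mz)\Big],\qquad
\sigma'(t)=-e^{-t^2/2}(t\cos\omega t+\omega\sin\omega t).
\]
Expand the sines and cosines into exponentials. Then $J$ is a sum of a bounded number of terms
\begin{equation}\label{modes}
\EE\Big[\pi(t,\xi)\,e^{-(b_1t^2+b_2\xi^2)/2}\,e^{i\omega\ip{jw+lw^*}{x}}\Big].
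\end{equation}
Here $\pi$ is a polynomial of bounded degree with coefficients $\cO(1)$, $b_1,b_2\in[0,3]$, and
$(j,l)$ lies in $\{0,\pm2\}^2$ or in $\{\pm1,\pm3\}\times\{\pm1\}$.

The Gaussian factor in \eqref{modes} turns the law of $x$ into a multiple, at most one, of a
centered Gaussian law whose covariance lies between $I/16$ and $I$. So \eqref{modes} is
$\cO(e^{-\omega^2\|jw+lw^*\|^2/32})$. If $(j,l)\neq(0,0)$, then
$\|jw+lw^*\|\ge\|w-w^*\|/6$ on $\Omega$. This is clear when $j=-l$, and in all other cases
$\|jw+lw^*\|\ge1/2$ while $\|w-w^*\|\le3$. By \eqref{Qsize}, these terms are $\cO(W^{c_1})$ for an
absolute constant $c_1\in(0,1]$.

The term with $j=l=0$ is
\[
J_0=\tfrac14\EE\big[(\omega^2+t^2)e^{-t^2}z\,e^{-\xi^2}(\xi-mz)\big].
\]
Given $z$, the variable $\xi$ is $N(mz,v)$ with $v=1-m^2$, and
\[
\EE\big[e^{-\xi^2}(\xi-mz)\,\big|\,z\big]=-\frac{2v\,mz}{(1+2v)^{3/2}}\,e^{-m^2z^2/(1+2v)} .
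\]
Thus $J_0\le-c\,m(1-m^2)$. Combining this with \eqref{part1} and \eqref{part2}, and using
$m\ge1/d$ and $1-m^2\ge d^{-2}$, we obtain
\[
\Theta\ge c_2d^{-2}W+c_2d^{-3}h-h\,d^{C_2}W^{c_1}-\cO(\gamma^{10})
\]
with absolute constants $c_2,C_2$. If $d^{C_2}W^{c_1}\le c_2d^{-3}/2$, the third term is absorbed by
half of the second. Otherwise $W\ge d^{-C}$ for an absolute $C$. Then the third term, which is
$\cO(\gamma^2)$, is absorbed by the first. Since $h\ge\gamma^2/4$ for $K\ge2$, this proves (i).

(ii) At $m=1$ we have $Q=(\rho-1)^2/(2+\rho^2)$. The function $Q$ is smooth in $(\rho,m)$, and
$\omega^2(1-m)\le1$. Therefore
\[
-\partial_\rho W=W\Big(\omega^2\,\frac{(\rho-1)(2+\rho)}{(2+\rho^2)^2}+\vartheta\Big),
\qquad|\vartheta|\le C .
\]
For large $C_1$ this has the sign of $\rho-1$. So does $\partial_\rho F_0=\rho\mu(\rho^2)$, whose
absolute value is at least $c|\rho-1|\ge c/d$. As $\|\nabla H\|\le\gamma^{10}$, the claim follows.
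\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{The good event.} With probability $1-O(d^{-1/2})$ we have $2/d\le|m(\tw_1)|\le1/2$. Replacing
$w^*$ by $-w^*$ if necessary, we assume $m(\tw_1)>0$. Given $\tw_n$, the points $w_K^j$ are i.i.d.
If $\|\tw_n\|\le2$, Lemma \ref{lem:mean} and Chebyshev's inequality show that their average is
within $\gamma^4$ of its conditional mean, except with probability $\cO(\gamma^{-6})/P$. Over $N$
rounds these probabilities add up to $\cO(\gamma)\le d^{-1/2}$. We may therefore assume that every
round started at a point $w\in\Omega$ ends at
\begin{equation}\label{round}
w^+=w-K\gamma\big(\nabla F+hD+\cO(\gamma G+\gamma^3)\big).
\end{equation}
In particular $\|w^+-w\|=\cO(\gamma)$, so $w^+\in\Omega^+$.

\emph{Progress in one round.} Let $\Phi=F-\gamma m$. Both $F$ and $m$ have second derivatives
$\cO(1)$ near $\Omega$, and $hD=\cO(\gamma^2)$. So \eqref{round} gives
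\begin{align*}
F(w^+)-F(w)&\le-K\gamma\big(G^2-\cO(\gamma G^2+\gamma^2G+\gamma^5)\big),\\
m(w^+)-m(w)&\ge K\gamma\big(\Theta-\cO(\gamma G+\gamma^3)\big).
\end{align*}
Since $\cO(\gamma^2G)\le G^2/4+\cO(\gamma^4)$, we get
\begin{equation}\label{descent}
\Phi(w^+)-\Phi(w)\le-K\gamma\big(\tfrac12G^2+\gamma\Theta-\cO(\gamma^4)\big).
\end{equation}
Let $\cT=\{w\in\Omega:1-m^2\le d^{-2},\ |\rho-1|\le C_1\omega^{-2}\}$. If $w\notin\cT$, one of the
two cases of Lemma \ref{lem:drift} applies, and the right side of \eqref{descent} is at most
$-d\gamma^5$. In case (ii) this uses $\Theta=\cO(1)$.

If $w\in\cT$, then $\|w^+-w^*\|\le C\omega^{-2}$. We have
$F(w^+)-F(w^*)=\frac12\cR(w^+)+\frac\lambda2(\|w^+\|^2-1)$, so Lemma \ref{lem:risk} gives
$\Phi(w^+)\le\Phi_*:=F(w^*)+C\omega^{-2}$. In all cases,
\begin{equation}\label{either}
\Phi(w^+)\le\max\{\Phi(w)-d\gamma^5,\ \Phi_*\}\qquad\text{for }w\in\Omega .
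\end{equation}

\emph{The averages stay in $\Omega$.} At $\tw_1$, and at every point of $\Omega^+\setminus\Omega$,
the distance to $w^*$ is at least $1/2$. At these points $|F-F_0|\le2\gamma^{10}$ by \eqref{split}
and \eqref{Qsize}. Since $W(w^*)=1/(2\sqrt3)$, it follows that
\[
\Phi_*<\Phi(\tw_1)\le F_0^*-2\gamma/d+2\gamma^{10}.
\]
A point of $\Omega^+\setminus\Omega$ has $m<1/d$ or $|\rho-1|\ge1/2$. In the first case
$\Phi\ge F_0^*-\gamma/d-2\gamma^{10}$, and in the second $\Phi\ge F_0^*+c$. Both values exceed
$\Phi(\tw_1)$. By \eqref{either} and induction, $\Phi(\tw_n)\le\Phi(\tw_1)$ and $\tw_n\in\Omega$
for all $n\le N+1$.

\emph{The last average.} The function $\Phi$ is bounded by an absolute constant on $\Omega$, and
$Nd\gamma^5\ge d$. So \eqref{either} gives $\Phi(w)\le\Phi_*$ at $w=\tw_{N+1}$. Since
$F_0(w)\ge F_0(w^*)$, the decomposition \eqref{split} implies $W(w)\ge W(w^*)-C\omega^{-2}$. Taking
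logarithms and using \eqref{Qsize},
\[
\tfrac1{20}\,\omega^2\|w-w^*\|^2\le\omega^2Q\le\log(3/\Delta)+C\omega^{-2}
\le C\|w-w^*\|+C\omega^{-2}.
\]
Hence $\|w-w^*\|\le C\omega^{-2}$, and Lemma \ref{lem:risk} bounds $\cR(w)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
\begin{proof}
We show that $e^{\kappa dm^2}$ is nearly a supermartingale for a small constant
$\kappa=\kappa(\delta)$. We may assume $M\le e^{2\omega^2/5}$, since otherwise the claim is empty
for $c\le2/5$ and $C\ge1$.

\emph{Step 1: one update.} Consider an update $w\mapsto w^+$ with batch size $B\le M$ and
$|m|\le\delta$. Because $\sigma'(0)=0$, the origin is a fixed point, so we assume $w\ne0$. Write
$w^*=mu+\bar m\tau$, where $\bar m=\sqrt{1-m^2}$ and $\tau\perp u$ is a unit vector. Decompose each
input as $x_i=z_iu+\zeta_i\tau+x_i'$ with $x_i'\perp u,\tau$.

In Steps 1--4 we condition on the past and on $z_1,\dots,z_B$, and we suppose that
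$\max_i|z_i|\le\sqrt d$. Then
\[
w^+=\alpha w+\sum_is_ir_ix_i,\qquad s_i=-\frac\gamma B\sigma'(\rho z_i),\qquad
r_i=\sigma(\rho z_i)-\sigma(mz_i+\bar m\zeta_i)-\varepsilon_i ,
\]
and the $s_i$ are fixed numbers. If they all vanish, $|m|$ does not increase. Otherwise we rescale
$w^+$ so that $\sum_is_i^2=1$, which does not change $m^+=m(w^+)$. Define
\[
A=\ip{w^+}u,\qquad \bar A=\EE A,\qquad Y=A-\bar A=\sum_is_iz_i(r_i-\EE r_i),
\]
\[
Z=\sum_is_ir_i\zeta_i,\qquad S^2=\sum_is_i^2r_i^2,\qquad T=Z/S .
\]
The $x_i'$ are standard Gaussian in $d-2$ dimensions and independent of the pairs
$(\zeta_i,\varepsilon_i)$. Hence
\begin{equation}\label{mplus}
m^+=\frac{Am+Z\bar m}{\sqrt{A^2+Z^2+S^2\chi^2}},
\end{equation}
where $\chi^2$ is an independent chi-square variable with $d-2$ degrees of freedom. We study
$X=d\,\big((m^+)^2-m^2\big)$.

The variables $r_i$ and $r_i\zeta_i$ have sub-exponential norms bounded by an absolute constant. So
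for every $k$,
\begin{equation}\label{moments}
\|Z-\EE Z\|_{L^k}+\|S\|_{L^k}\le C_k,\qquad\|Y\|_{L^k}\le C_k\sqrt d .
\end{equation}
Because of the label noise, each $r_i$ has a density bounded by $0.4$, and $\EE S^2\ge1$. Finally,
let $v=\bar m^2\ge3/4$. Gaussian integration by parts gives, for every $\nu\in\RR$,
\[
\big|\EE[\sigma(\nu+\bar m\zeta)\zeta]\big|
\le\Big|\partial_\nu\exp\frac{-\nu^2+2i\omega\nu-v\omega^2}{2(1+v)}\Big|
\le(1+\omega)e^{-3\omega^2/14}\le e^{-\omega^2/5}.
\]
Consequently
\begin{equation}\label{bias}
|\EE r_i\zeta_i|\le e^{-\omega^2/5},\qquad|\EE Z|\le\sqrt B\,e^{-\omega^2/5}\le1 .
\end{equation}

\emph{Step 2: a bound for every update.} We claim that there are absolute constants $\kappa_0,C_0$
with
\begin{equation}\label{expX}
\EE e^{\kappa_0X_+}\le C_0 ,\qquad X_+=\max\{X,0\}.
\end{equation}
We first show that $T$ is sub-Gaussian. Order the weights so that $|s_1|\ge|s_2|\ge\cdots$, padding
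with zeros. Fix an integer $L\ge1$. By the Cauchy--Schwarz inequality,
$|\sum_{i\le L}s_ir_i\zeta_i|\le S(\sum_{i\le L}\zeta_i^2)^{1/2}\le CS\sqrt L$, except with
probability $e^{-L}$. If $s_L=0$, there are no other terms.

Otherwise let $\tilde s_i=\min\{|s_i|,|s_L|\}$, so that
$\max_i\tilde s_i\le\|\tilde s\|/\sqrt L$. By Bernstein's inequality and \eqref{bias}, except with
probability $2e^{-L}$,
\[
\Big|\sum_{i>L}s_ir_i\zeta_i\Big|\le\|\tilde s\|+C\big(\sqrt L\,\|\tilde s\|+L\max_i\tilde s_i\big)
\le C\sqrt L\,\|\tilde s\| .
\]
Also $S^2\ge\frac14\sum_i\tilde s_i^2\,\mathbf 1\{|r_i|\ge1/2\}$, and each indicator has mean at
least $0.6$. Since $\sum_i\tilde s_i^4\le\|\tilde s\|^4/L$, Hoeffding's inequality gives
$S\ge c\|\tilde s\|$, except with probability $e^{-cL}$. Together these bounds give
\begin{equation}\label{tailT}
\PP(|T|>C\sqrt L)\le4e^{-cL}\qquad\text{for all }L\ge1 .
\end{equation}
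The Cauchy--Schwarz inequality applied to \eqref{mplus} yields
$(m^+)^2\le m^2+T^2/(T^2+\chi^2)$. So $X\le2T^2$ when $\chi^2\ge d/2$. The complementary event has
probability at most $e^{-cd}$, and $X\le d$ always. This proves \eqref{expX}.

Using $e^s\le1+s+s^2e^{s_+}$, we deduce that every variable $X'\le X_+$ satisfies
\begin{equation}\label{mgf}
\EE e^{\kappa X'}\le1+\kappa\,\EE X'+\kappa^2C_0^{1/2}\|X'\|_{L^4}^2
\qquad\text{for }0<\kappa\le\kappa_0/2 .
\end{equation}
In Steps 3 and 4 we assume $|m|\ge\delta/2$. We first choose a large constant $\beta_0$ depending on
$\delta$, then a small $\kappa$, and finally $d_0$.

\emph{Step 3: large updates, $|\bar A|<d/\beta_0$.} For $L\ge1$, the indices with $|r_i|<2/L$ have
expected total weight $\sum s_i^2$ at most $2/L$. If $S<1/L$, their total weight exceeds $3/4$.
Thus $\PP(S<1/L)\le3/L$. By \eqref{moments} and \eqref{tailT}, there is an absolute constant $L_1$
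such that, with probability at least $1/2$,
\[
|T|\le L_1,\qquad S\ge1/L_1,\qquad|A|\le2d/\beta_0,\qquad\chi^2\ge d/2 .
\]
On this event $V=|A|/S\le2L_1d/\beta_0$. For large $\beta_0$, formula \eqref{mplus} gives
\[
X\le d\,\frac{2V|m|L_1+L_1^2-m^2d/2}{V^2+d/2}
\le-\frac{\delta^2d^2/16}{4L_1^2d^2/\beta_0^2+d/2}.
\]
By \eqref{expX} there is an absolute constant $L_2\ge2(1+\EE X_+)$. We take $\beta_0$ so large that
the last expression is at most $-L_2$ for large $d$. Then $X'=\max\{X,-L_2\}$ has $\EE X'\le-1$ and
$\|X'\|_{L^4}\le C$. For small $\kappa$, \eqref{mgf} gives
$\EE e^{\kappa X}\le\EE e^{\kappa X'}\le1$.

\emph{Step 4: small updates, $|\bar A|\ge d/\beta_0$.} Put $\beta=d/\bar A$ and $U=Y/\bar A$. Then
$|\beta|\le\beta_0$ and $\|U\|_{L^k}\le C_k|\beta|/\sqrt d$. Constants may now depend on $\delta$.
From \eqref{mplus},
\[
X=\frac{2m\bar m\beta Z(1+U)+(\bar m^2-m^2)\beta^2Z^2/d-m^2\beta^2S^2\chi^2/d}
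{(1+U)^2+\beta^2(Z^2+S^2\chi^2)/d^2}.
\]
Let $X_0=2m\bar m\beta Z-m^2\beta^2S^2$. In every $L^k$, the numerator is
$X_0+O(\beta^2/\sqrt d)$, the variable $X_0$ is $O(|\beta|)$, and the denominator is
$1+O(|\beta|/\sqrt d)$. The denominator is at least $1/4$ when $|U|\le1/2$. The event $|U|>1/2$ has
probability at most $C_k(|\beta|/\sqrt d)^k$ for every $k$, and $|X|\le d$ always. It follows that
$\|X-X_0\|_{L^4}\le C\beta^2/\sqrt d$.

Since $\EE S^2\ge1$ and $m^2\ge\delta^2/4$, we obtain
\[
\EE X\le2|\beta|\,|\EE Z|-\delta^2\beta^2/8,\qquad\|X\|_{L^4}\le C|\beta| .
\]
For small $\kappa$, \eqref{mgf} and \eqref{bias} give
\[
\EE e^{\kappa X}\le1+\kappa\big(2|\beta|\,|\EE Z|-\delta^2\beta^2/16\big)
\le1+C(\EE Z)^2\le1+CBe^{-2\omega^2/5}.
\]

\emph{Step 5: summing over the updates.} We use Steps 3 and 4 when $|m|\ge\delta/2$, and
\eqref{expX} otherwise. For all $|m|\le\delta$ this gives
\begin{equation}\label{super}
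\EE e^{\kappa d(m^+)^2}\le e^{\kappa dm^2}+CBe^{-2\omega^2/5}e^{\kappa d\delta^2}
+C_0e^{\kappa d\delta^2/4}.
\end{equation}
The initial point has $|m|\le\delta/2$, except with probability $2e^{-d\delta^2/8}$. Stop the
process as soon as $|m|>\delta$. Also stop it just before any update that would exceed the budget
$M$ or that has some $|z_i|>\sqrt d$. Each $z_i$ is standard normal given the past, so the last
event has probability at most $2Me^{-d/2}$.

The stopped process makes at most $M$ updates, and its batch sizes add up to at most $M$. Summing
\eqref{super} and applying Markov's inequality, we find that it ends with $|m|>\delta$ with
probability at most
\[
CM\big(e^{-2\omega^2/5}+e^{-3\kappa d\delta^2/4}\big).
\]
As $\omega^2\le d$, the total failure probability is at most $CMe^{-c\omega^2}$. The bound on $\cR$
follows from Lemma \ref{lem:risk}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:avg}}\label{sec:cor}
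\begin{proof}
Apply Theorem \ref{thm:lower} with $\delta=1/(2b)$ to each run and take a union bound. On the
resulting event, $|\ip{\bar w}{w^*}|\le\delta\sum_i\pi_i\|v_i\|\le1/2$. Lemma \ref{lem:risk} then
gives $\cR(\bar w)\ge1/4$.
\end{proof}

\end{document}
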